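# A Zero Output Layer Suffices: Gradient Descent for Randomly Initialized Deep Linear Residual Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The zero-asymmetric (ZAS) initialization of Wu, Wang and Ma sets the hidden layers of a linear network to the identity and the output layer to zero. We ask whether the second step alone is responsible for global convergence. We show that it is, for almost every target matrix, provided that the network is deep and short products of its hidden layers are well conditioned. In particular, the standard near-identity initialization with its last layer zeroed converges in a number of iterations polynomial in the depth $L$. We also find how much Gaussian noise ZAS tolerates. With entrywise variance $\sigma^2=o(L^{-1/2})$, training takes polynomial time when $L\sigma^2=O(\log L)$, and time $\exp(\Theta(L\sigma^2))$ beyond that threshold. For every target, the ZAS rate $e^{-2t}$ persists asymptotically when $\sigma=o(L^{-1/2}\log^{-2}L)$, whereas the original analysis requires $\sigma=O(L^{-3})$. At depth three, a zero output layer on top of invertible layers can fail.

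## 1 Introduction

Whether gradient descent can train a very deep network depends strongly on where it starts. This is already true for the deep linear network

$$f(x)=W_LW_{L-1}\cdots W_1x,\qquad W_l\in\mathbb R^{d\times d}.$$

For $d=1$, Shamir [14] showed that a random start near $W_1=\dots=W_L=I$ can lead to a training time exponential in $L$. Wu, Wang and Ma [15] avoided this with the *zero-asymmetric (ZAS) initialization* $W_1=\dots=W_{L-1}=I$, $W_L=0$. From it, gradient descent fits any target to accuracy $\varepsilon$ within $O(L^3\log(1/\varepsilon))$ iterations.

ZAS differs from the near-identity initialization in two ways: it zeroes the output layer, and it removes the randomness from the hidden layers. The proof in [15] needs both, because it rests on consecutive hidden layers being almost exactly balanced. It tolerates noise of order $L^{-3}$, while the near-identity initialization has noise of order $L^{-1/2}$. We ask: **is it enough to zero the output layer and leave the other layers as they are?**

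**Our contributions.** We fix the dimension and the target and study the dependence on $L$.

- For almost every target, a zero output layer suffices at large depth. The hidden layers need only satisfy a deterministic conditioning assumption, and they need not be balanced or close to the identity (Theorems 4.1 and 4.6). This covers the near-identity initialization, with no extra width and no smallness condition on the initial loss.
- For every target, the ZAS rate persists if the partial products of the hidden layers are within $o(\log^{-2}L)$ of orthogonal matrices. Gradient descent then needs $O(L\log(1/\varepsilon))$ iterations (Theorem 4.7).
- For Gaussian noise we prove a matching lower bound. For almost every target, the threshold for polynomial-time training is $\sigma^2\asymp(\log L)/L$ (Theorem 5.1).
- At depth three, a zero output layer does not guarantee convergence (Proposition 3.1).

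### 1.1 Related work

**Linear networks.** One group of convergence results uses the matrices $W_{l+1}^\top W_{l+1}-W_lW_l^\top$, which gradient flow conserves [2]. They are assumed to be small in [1], and close to their ZAS values in [15]. Min, Vidal and Mallada [13] obtain rates from more general conditions on these matrices. Section 3 explains why the estimate behind [15] gives nothing for independent random layers at the standard scale.

A second group shows that training ends before the products of the layers can deteriorate. This requires a small initial loss [4], extra width [6, 8], or suitably scaled fixed input and output maps [18]. The closest work here is that of Marion and Chizat [12], who prove convergence of gradient flow from the Gaussian near-identity initialization when the initial loss is below a constant. Zhang and Peyré [17] treat linear residual networks with two-layer blocks, assuming a bound on the blocks throughout training. In our setting the initial loss can be large, and control of the layers along the trajectory has to be proved.

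For networks with one output, starting with one zero layer is a known device [9, 12]. All saddles of such a network have the loss of the zero predictor, and training immediately drops below that level. With $d$ outputs, up to $2^d-2$ further saddle levels remain to be crossed [3].

We bound the length of a trajectory by a gradient inequality, an idea due to Łojasiewicz [11] and developed by Kurdyka [10]. The inequality we need has to be uniform in the depth. Our genericity condition, that the critical values are distinct, was used earlier in [5].

**Nonlinear networks.** Fixup [16] zeroes both the output layer and the last matrix of each residual branch. Our results separate the effects of these two choices in the linear case.

## 2 Preliminaries

As in [15], the objective is

$$\mathcal R(\theta)=\tfrac12\|W_L\cdots W_1-\Phi\|_F^2,\qquad \theta=(W_1,\dots,W_L),\quad \Phi\in\mathbb R^{d\times d}.$$

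Write $W_{j:i}=W_j\cdots W_i$, with empty products equal to $I$, and set

$$W=W_{L:1},\qquad X=W_{L-1:1},\qquad G=W-\Phi .$$

The gradient in layer $l$ is $\nabla_l\mathcal R=W_{L:l+1}^\top G\,W_{l-1:1}^\top$. The Hessian is

$$\nabla^2\mathcal R[\Delta,\Delta]=\Big\|\sum_l W_{L:l+1}\Delta_lW_{l-1:1}\Big\|_F^2+2\sum_{k<l}\big\langle G,\,W_{L:l+1}\Delta_lW_{l-1:k+1}\Delta_kW_{k-1:1}\big\rangle. \tag{2.1}$$

For gradient descent with learning rate $\eta$, we place the $k$-th iterate at time $k\eta$ and join consecutive iterates by segments. Thus

$$\dot\theta(t)=-\nabla\mathcal R(\underline t),\qquad \underline t=\eta\lfloor t/\eta\rfloor. \tag{2.2}$$

Gradient flow is the case $\eta=0$, $\underline t=t$.

To treat both together, let $0\le\zeta\le\frac12$. A continuous, piecewise $C^1$ curve is a *$\zeta$-gradient curve* if $\|\dot\theta+\nabla\mathcal R\|\le\zeta\|\nabla\mathcal R\|$ almost everywhere. Along such a curve,

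$$\tfrac12\|\nabla\mathcal R\|\le\|\dot\theta\|\le\tfrac32\|\nabla\mathcal R\|,\qquad -\dot{\mathcal R}\ge(1-\zeta)\|\nabla\mathcal R\|^2. \tag{2.3}$$

If $\eta\|\nabla^2\mathcal R\|_2\le\frac23\zeta$ along (2.2), then (2.2) is a $\zeta$-gradient curve. Indeed, $\|\nabla\mathcal R(t)-\nabla\mathcal R(\underline t)\|\le\frac23\zeta\|\nabla\mathcal R(\underline t)\|$, and hence also $\|\nabla\mathcal R(\underline t)\|\le\frac32\|\nabla\mathcal R(t)\|$. We call a run *stable* if $\eta\|\nabla^2\mathcal R\|_2\le\frac13$ along it.

Let $\phi_1,\dots,\phi_d$ be the singular values of $\Phi$. The *critical values* are

$$r_S=\tfrac12\sum_{i\in S}\phi_i^2,\qquad S\subseteq\{i:\phi_i>0\}.$$

They form a finite set $\mathcal V$ containing $0$, and we put $s(x)=\operatorname{dist}(x,\mathcal V)$. The target is *generic* if different sets $S$ give different values $r_S$. Almost every matrix is generic.

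**Notations.** The norm on parameters is Euclidean, and $\rho(A)$ is the spectral radius of $A$. A matrix is *$K$-conditioned* if $\|A\|_2\le K$ and $\|A^{-1}\|_2\le K$. Positive constants $c,C$, and those hidden in $O(\cdot)$, may change from line to line. They depend only on $\Phi$ and on the parameter $K$ below.

## 3 Zero-output initialization

Our main example is

$$W_l(0)=I+\sigma N_l\quad(l<L),\qquad W_L(0)=0, \tag{3.1}$$

where the $N_l$ have independent standard Gaussian entries. Taking $\sigma=0$ gives ZAS. Taking $\sigma^2=1/(dL)$ gives the near-identity initialization considered in [15], with its last layer zeroed. The convergence proof uses only the following properties.

**Definition.** Let $K\ge1$ and $h\ge2$. An initialization is *$(K,h)$-admissible* if:

- **(A1)** $L\|W_L(0)\|_F^2\le h$.
- **(A2)** Every hidden layer $W_l(0)$ is $K$-conditioned, and so is $W_{l:1}(0)$ for every $l\le L/h^2$.
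- **(A3)** The indices $1,\dots,L-1$ can be split into at most $h$ intervals $[a,b]$ such that $W_{l:a}(0)$ is $K$-conditioned for all $a\le l\le b$.

We show in Appendix C that (3.1) is admissible with high probability, with $h=O(L\sigma^2+\log L)$.

**Understanding the role of initialization.** The argument of [15] uses the invariants $D_l=W_{l+1}^\top W_{l+1}-W_lW_l^\top$. They give

$$\sigma_{\min}(W_l)^2\ge1-\|I+D_{L-1}\|_2-\sum_{k=l}^{L-2}\|D_k\|_2 .$$

Under (3.1), each $D_k$ has norm of order $\sigma$. For most layers the bound is therefore vacuous once $\sigma\gg1/L$. This reflects a real obstruction, as the next statement shows. It is proved in Appendix D.

**Proposition 3.1.** *Let $d=2$ and $L=3$. There are invertible matrices $W_1(0),W_2(0)$ and an invertible generic target such that gradient flow with $W_3(0)=0$ does not converge to a global minimizer.*

At large depth, two other effects take over. First, the motion is shared among many layers, so each layer moves little. Second, staying just above a critical value uses up the norm of the output layer, and there is little of it to use.

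A scalar example shows the second effect. Take $\Phi=-1$, hidden weights equal to $a(t)$ with $a(0)=1$, and output weight $b(t)$ with $b(0)=\beta\in(0,1)$. Gradient flow preserves $a^2-b^2=1-\beta^2$, and the loss falls below $\frac12$ only when $b$ changes sign. For $0\le b\le\beta/2$,

$$|\dot b|=(1+a^{L-1}b)\,a^{L-1}\le2e^{-3(L-1)\beta^2/8}.$$

So the crossing takes time at least $\frac\beta4e^{3(L-1)\beta^2/8}$. Setting $\beta^2=h/L$ shows that the exponential dependence on $h$ in the next section cannot be avoided.

## 4 Main results

We begin with gradient flow for generic targets. The lemmas are stated for $\zeta$-gradient curves, so the discrete-time result follows quickly. We then turn to arbitrary targets.

### 4.1 Continuous-time gradient descent

**Theorem 4.1.** *Let $\Phi$ be generic and $K\ge1$. There are $c,C>0$ such that, from every $(K,h)$-admissible initialization with $\log L\le h\le c\sqrt L$, gradient flow satisfies*

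$$\mathcal R(t)\le\exp\!\big(-e^{-Ch}\,t\big)\,\mathcal R(0),\qquad t\ge0. \tag{4.1}$$

*The whole trajectory has length at most $Ch/\sqrt L$.*

For $h=O(\log L)$, the training time is polynomial in $L$. The proof follows the length of the trajectory.

**Definition.** Along a curve $\theta(t)$, let

$$\ell_l(t)=\int_0^t\|\dot W_l\|_F,\qquad \Lambda(t)=\sqrt L\int_0^t\|\dot\theta\|,\qquad u=h+\Lambda,$$

$$g=\|\nabla\mathcal R\|/\sqrt L,\qquad \tau=\|GW^\top\|_F+\|W^\top G\|_F .$$

The curve is *short* on $[0,T]$ if $u(T)\le\sqrt L/(2K^2)$.

By Minkowski's inequality, $\sum_l\ell_l^2\le\Lambda^2/L$. Hence any $m$ of the $\ell_l$ sum to at most $\Lambda\sqrt{m/L}$. Along a $\zeta$-gradient curve, (2.3) gives

$$g\,\dot\Lambda\le-3\dot{\mathcal R},\qquad Lg\le2\dot\Lambda. \tag{4.2}$$

The first lemma bounds the gradient from below without using the conditioning of long products.

**Lemma 4.2.** *Assume (A1) and (A2). Along a short curve, the hidden layers are $2K$-conditioned, $\|W_L\|_F\le u/\sqrt L\le\frac12$, and*

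$$\rho(GW^\top)\le Cg,\qquad \tau\le Cug. \tag{4.3}$$

*If (A3) also holds, every product of consecutive hidden layers is $e^{Cu}$-conditioned.*

*Proof.* The claims about single layers follow from $\|W_l-W_l(0)\|_F\le\ell_l\le\Lambda/\sqrt L\le1/(2K^2)$.

The matrix $\nabla_l\mathcal R\,W_l^\top=W_{L:l+1}^\top(GW_{l:1}^\top)$ has the same eigenvalues as $(GW_{l:1}^\top)W_{L:l+1}^\top=GW^\top$. Thus $\rho(GW^\top)\le2K\|\nabla_l\mathcal R\|_F$ for each $l<L$. Squaring and summing gives the first bound in (4.3).

Suppose that $F_l=W_{l:a}(0)$ is $K$-conditioned for $a-1\le l\le b$. For $a\le i\le j\le b$,

$$W_{j:i}=F_j(I+E_j)\cdots(I+E_i)F_{i-1}^{-1},\qquad E_l=F_l^{-1}\big(W_l-W_l(0)\big)F_{l-1}.$$

Since $\|E_l\|_2\le K^2\ell_l\le\frac12$,

$$W_{j:i}\ \text{ is }\ K^2\exp\Big(2K^2\sum_{l=i}^j\ell_l\Big)\text{-conditioned}. \tag{4.4}$$

Multiplying over the intervals in (A3) proves the last claim of the lemma.

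Now let $m=\lfloor L/u^2\rfloor\ge L/(2u^2)$. Then $\sum_{l\le m}\ell_l\le1$, so (A2) and (4.4) show that $W_{l:1}$ is $C$-conditioned for $l\le m$. From

$$W^\top G=W_{l:1}^\top\,\nabla_l\mathcal R\;W_{l-1:1}^{-\top}$$

we get $m\|W^\top G\|_F^2\le CLg^2$, and therefore $\|W^\top G\|_F\le Cug$. Finally, $GW^\top=\nabla_L\mathcal R\,W_L^\top$ has Frobenius norm at most $ug$. ∎

The next lemma concerns only the $d\times d$ matrix $W$. Its proof is in Appendix A. Put $R_*=\|\Phi\|_F^2+1$ and $\alpha=1/(2d)$. Fix $\gamma\in(0,\frac12]$ such that distinct elements of $\mathcal V$ are at least $2\gamma$ apart.

**Lemma 4.3.**

*(a) For any target, $\mathcal R\le R_*$ implies $s(\mathcal R)\le C\big(\rho(GW^\top)+\tau^{1+\alpha}\big)$.*

*(b) For a generic target and each $r\in\mathcal V$, there is a fixed symmetric matrix $0\preceq P_r\preceq I$ such that*

$$\big|\mathcal R-r-\operatorname{tr}(P_rGW^\top)\big|\le C\tau^2\qquad\text{whenever }|\mathcal R-r|\le\gamma .$$

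Together, these lemmas show that $\Lambda$ grows at most logarithmically in time.

**Lemma 4.4.** *Let $\Phi$ be arbitrary and assume (A1) and (A2). Consider a short $\frac12$-gradient curve on $[0,T]$, and put $q=\log(2+\mathcal R(0))$.*

*(a) If $0<\epsilon\le1$ and $s(\mathcal R)\ge\epsilon$ on $[t_1,t_2]$, then $u(t_2)\le C\big(u(t_1)+q+\log(1/\epsilon)\big)$.*

*(b) $u(T)\le C\big(h+q+\log(2+LT)\big)$.*

*Proof.* (a) If $\mathcal R\le R_*$, Lemmas 4.2 and 4.3 give $s(\mathcal R)\le C(g+(ug)^{1+\alpha})$. If $\mathcal R>R_*$, then

$$\operatorname{tr}(GW^\top)=\mathcal R+\tfrac12\|W\|_F^2-\tfrac12\|\Phi\|_F^2\ge\tfrac12\mathcal R,$$

so $s(\mathcal R)\le\mathcal R\le Cg$. In both cases

$$\frac1g\le C\Big(\frac1{s(\mathcal R)}+u\,\omega(\mathcal R)\Big),\qquad \omega(x)=s(x)^{-1/(1+\alpha)}\,\mathbf 1_{[0,R_*]}(x).$$

By (4.2),

$$\dot u\le C\Big(\frac1{s(\mathcal R)}+u\,\omega(\mathcal R)\Big)(-\dot{\mathcal R}).$$

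The function $\omega$ is integrable. The integral of $1/s$ over $\{0\le x\le\mathcal R(0):s(x)\ge\epsilon\}$ is at most $C(q+\log(1/\epsilon))$. Grönwall's inequality now gives (a).

(b) Take $\epsilon=1/(2+LT)$. Since $\mathcal R$ is monotone, $[0,T]$ splits into at most $2|\mathcal V|+1$ intervals. On each of them, either (a) applies or $\mathcal R$ stays within $\epsilon$ of one critical value. In the latter case, Cauchy–Schwarz and (2.3) bound the increase of $\Lambda$ by $\frac32\sqrt{4LT\epsilon}\le3$. Combining the intervals proves (b). ∎

Lemma 4.4(b) still allows the trajectory to stall above a critical value while $\Lambda$ grows and $X$ degenerates. The output layer rules this out.

**Lemma 4.5.** *Let $\Phi$ be generic. There is $M=M(\Phi,K)\ge1$ such that every short $(1/L)$-gradient curve from a $(K,h)$-admissible initialization with $h\ge\log L$ satisfies $u\le Mh$.*

*Proof.* We may assume $1/L\le\gamma$, since otherwise $u\le\sqrt L\le C$. Lemma 4.2 at time $0$ gives $q\le Ch$. Since $\|\nabla_L\mathcal R\|_F\ge\sigma_{\min}(X)\sqrt{2\mathcal R}$ and $L\le e^u$, it also gives a constant $C_1$ with

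$$g\ge e^{-C_1u}\sqrt{\mathcal R}. \tag{4.5}$$

For a fixed symmetric matrix $0\preceq P\preceq I$, define

$$\Psi_P=L\operatorname{tr}(PW_LW_L^\top)\ge0 .$$

Because $\nabla_L\mathcal R\,W_L^\top=GW^\top$ and $\zeta=1/L$,

$$\big|\dot\Psi_P+2L\operatorname{tr}(PGW^\top)\big|\le2\|\nabla\mathcal R\|\,\|W_L\|_F\le2\|\dot\theta\|. \tag{4.6}$$

The right side has total integral at most $1$. By (4.2) and (4.3), $L|\operatorname{tr}(GW^\top)|\le C\dot\Lambda$. Using (A1), we conclude that

$$\Psi_P\le\Psi_I\le h+C\Lambda+1\le Cu. \tag{4.7}$$

Split the time range into at most $3|\mathcal V|+1$ intervals $[t_1,t_2]$ of the three types below, and write $u_i=u(t_i)$. It suffices to prove $u_2\le Cu_1$ for each type.

*Away from the critical values: $s(\mathcal R)\ge1/L$.* This follows from Lemma 4.4(a), because $q+\log L\le Ch\le Cu_1$.

*Just above a critical value: $r\le\mathcal R\le r+1/L$.* By (4.3) and shortness, $L\tau^2\le Cu^2\|\nabla\mathcal R\|^2\le-CL\dot{\mathcal R}$. Hence $\int_{t_1}^{t_2}L\tau^2\,dt\le C$. Combine this with Lemma 4.3(b), (4.6) and (4.7). Since $\Psi_{P_r}(t_2)\ge0$,

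$$\int_{t_1}^{t_2}L(\mathcal R-r)\,dt\le\tfrac12\Psi_{P_r}(t_1)+C\le Cu_1. \tag{4.8}$$

Let $\epsilon=e^{-2C_1u_2}$. Let $t'$ be the first time in the interval at which $\mathcal R-r\le\epsilon$, or $t'=t_2$ if there is none. By (2.3), Cauchy–Schwarz and (4.8),

$$\Lambda(t')-\Lambda(t_1)\le\frac32\Big(\int_{t_1}^{t'}L(\mathcal R-r)\,dt\Big)^{1/2}\Big(\int_{t_1}^{t'}\frac{-2\dot{\mathcal R}}{\mathcal R-r}\,dt\Big)^{1/2}\le C\sqrt{u_1u_2}.$$

On $[t',t_2]$, (4.5) gives $g\ge\sqrt{\epsilon\mathcal R}$, and the curve is stationary if $\mathcal R=0$. So (4.2) gives

$$\Lambda(t_2)-\Lambda(t')\le3\int_r^{r+\epsilon}\frac{dx}{\sqrt{\epsilon x}}\le6 .$$

Thus $u_2\le u_1+C\sqrt{u_1u_2}+6$, which implies $u_2\le Cu_1$.

*Just below a critical value: $r-1/L\le\mathcal R\le r$, with $r>0$.* Suppose $u_2>u_1+1$, and choose $t'$ with $u(t')=u_1+1$. Here $\mathcal R\ge r/2$, so (4.5) gives $g\ge e^{-Cu_1}$ on $[t_1,t']$. By (4.2), the loss drops by at least $\frac13e^{-Cu_1}$ during this time. Hence $s(\mathcal R)=r-\mathcal R\ge\frac13e^{-Cu_1}$ on $[t',t_2]$, and Lemma 4.4(a) gives $u_2\le Cu_1$. ∎

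*Proof of Theorem 4.1.* Take $c=1/(4K^2M)$. While the trajectory is short, Lemma 4.5 gives $u\le Mh\le\sqrt L/(4K^2)$. By continuity it remains short forever, and the length bound follows. By (4.5),

$$-\dot{\mathcal R}=Lg^2\ge e^{-2C_1Mh}\,\mathcal R .$$

This proves (4.1). ∎

### 4.2 Discrete-time gradient descent

**Theorem 4.6.** *Under the assumptions of Theorem 4.1, and after enlarging $C$, its conclusions also hold for gradient descent with any learning rate $0<\eta\le e^{-Ch}$. With $\eta=e^{-Ch}$, the loss is at most $\varepsilon\mathcal R(0)$ after $\lceil e^{2Ch}\log(1/\varepsilon)\rceil$ iterations.*

*Proof.* Consider (2.2) as long as $u\le2Mh$. It is then short. By Lemma 4.2, every product of consecutive layers has norm $e^{O(h)}$ or less, so (2.1) gives $\|\nabla^2\mathcal R\|_2\le Le^{O(h)}$. Since $L\le e^h$, a large enough $C$ ensures $\eta\|\nabla^2\mathcal R\|_2\le2/(3L)$.

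The trajectory is therefore a $(1/L)$-gradient curve, and Lemma 4.5 gives $u\le Mh$. So $u$ never reaches $2Mh$. The decay of the loss follows from (2.3) and (4.5). ∎

### 4.3 Arbitrary targets

Under a stronger assumption on the initialization, genericity can be dropped and the rate becomes independent of depth.

**Theorem 4.7.** *For every $\Phi$ there are $c,C,L_0>0$ with the following property. Let $L\ge L_0$. Suppose that the singular values of $W_{l:1}(0)$ lie in $[1-\delta,1+\delta]$ for all $l<L$, and that $L\|W_L(0)\|_F^2\le\delta$. If $\eta\ge0$ and*

$$\xi:=\delta\log^2L+\eta L\le c,$$

*then (2.2) satisfies $\mathcal R(t)\le e^{-(2-C\xi)t}\,\mathcal R(0)$ for all $t\ge0$.*

When $\xi=0$, this is the rate of [15]. With $\eta$ a small multiple of $1/L$, it gives $O(L\log(1/\varepsilon))$ iterations.

**Overview of the proof.** We change basis in each hidden space so that the hidden layers start at $I$. The changes of basis are not quite orthogonal, so the invariants of the transformed network drift. For suitable auxiliary weights, the drift summed over all layers is $O(\delta\Lambda^2/L+\eta)$. Lemma 4.4 gives $\Lambda=O(\log L)$, so the drift is $O(\xi/L)$. This is small enough for the balancing argument of [15] to work. Appendix B has the details.

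## 5 Dependence on the noise level

We now return to the random initialization (3.1).

**Theorem 5.1.** *Fix $\Phi$, let $0<\sigma=o(L^{-1/4})$, and let $0<\varepsilon\le\frac12$. Each of the following holds with probability tending to one as $L\to\infty$.*

*(a) If $\sigma=o(L^{-1/2}\log^{-2}L)$, gradient flow satisfies $\mathcal R(t)\le e^{-(2-o(1))t}\mathcal R(0)$ for all $t$. Gradient descent with $\eta=c/L$ reaches loss $\varepsilon\mathcal R(0)$ in $O(L\log(1/\varepsilon))$ iterations.*

*(b) If $\Phi$ is generic, gradient descent with a suitable learning rate reaches loss $\varepsilon\mathcal R(0)$ within*

$$L^Ce^{CL\sigma^2}\log(1/\varepsilon)$$

*iterations. The same bound holds for the time taken by gradient flow.*

*(c) If $\Phi$ is invertible and $L\sigma^2\ge C\log L$, then gradient flow and every stable run of gradient descent satisfy*

$$\mathcal R(t)\ge\tfrac14\sigma_{\min}(\Phi)^2\qquad\text{for all }t\le e^{cL\sigma^2}.$$

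For $\eta\le1$, part (c) is also a lower bound on the number of iterations. Parts (b) and (c) place the threshold for polynomial-time training at $\sigma^2\asymp(\log L)/L$ for almost every target. The standard choice $\sigma^2=1/(dL)$ lies on the polynomial side.

The proof is in Appendix C. The lower bound is a second use of Lemma 4.4. The noise makes $\det X(0)$ exponentially small in $L\sigma^2$, and the lemma allows this determinant to grow only polynomially in time.

**Remark.** The near-ZAS initialization of [15] also perturbs the output layer, taking $W_L(0)=\sigma N_L$. Then $L\|W_L(0)\|_F^2$ is of order $L\sigma^2$ in probability. The same proofs give (a) for this model, and give (b) when $L\sigma^2=O(1)$.

## 6 Conclusion

For almost every target, the polynomial-time convergence of ZAS at large depth does not require identity hidden layers. A zero output layer on top of the usual random residual layers is enough. Polynomial time is lost once the noise makes the product of those layers superpolynomially close to singular.

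Two questions remain. The degree of the polynomial in Theorem 5.1(b) depends on the target, and we have not optimized it. Also, for invertible targets that are not generic, such as $-I$ with $d\ge2$, parts (a) and (c) locate the noise threshold at $L^{-1/2}$ only up to logarithmic factors. For these targets we do not settle the case $\sigma^2=1/(dL)$.

## A Proof of Lemma 4.3

Orthogonal changes of basis in the input and output spaces preserve $\mathcal R$, $\tau$ and $\rho(GW^\top)$. So assume $\Phi=\operatorname{diag}(\phi_1,\dots,\phi_d)$, and write $Y=GW^\top$.

First suppose $\tau\le1$. Then $\|W\|_F^2-\langle\Phi,W\rangle=\operatorname{tr}Y\le\sqrt d$, so $\|W\|_F\le C$.

### A.1 The shape of $W$

The $(i,j)$ entries of $GW^\top-WG^\top$ and $W^\top G-G^\top W$ give

$$\phi_jw_{ij}-\phi_iw_{ji}=O(\tau),\qquad \phi_iw_{ij}-\phi_jw_{ji}=O(\tau).$$

Hence $w_{ij}=O(\tau)$ if $\phi_i\ne\phi_j$, and $w_{ij}-w_{ji}=O(\tau)$ if $\phi_i=\phi_j>0$.

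For a singular value $\phi>0$, let $B$ be the symmetric part of the diagonal block of $W$ indexed by $\{i:\phi_i=\phi\}$. The corresponding block of $Y$ is $B^2-\phi B+O(\tau)$. So each eigenvalue of $B$ is within $O(\tau)$ of $0$ or of $\phi$. Diagonalize all these matrices $B$ by a block-diagonal orthogonal conjugation, which leaves $\Phi$ unchanged. For a generic target the blocks are scalars, and no conjugation is needed.

Let $\mathbf w_i$ and $\mathbf g_i$ be the rows of $W$ and $G$. The indices now split into three sets:

- $i\in J$: $\phi_i>0$ and $\mathbf g_i=O(\tau)$.
- $i\in Z$: $\phi_i=0$, so $\mathbf g_i=\mathbf w_i$ and $|\mathbf w_i|^2=Y_{ii}\le\tau$.
- $i\in S$: $\phi_i>0$ and $\mathbf w_i=O(\tau)$.

Let $P$ be diagonal, with entries $0$ on $J$, $\frac12$ on $Z$ and $1$ on $S$. Using $Y_{ij}=\mathbf g_i\cdot\mathbf w_j$ and $\phi_i^2=|\mathbf w_i-\mathbf g_i|^2$, we obtain

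$$\mathcal R-r_S-\operatorname{tr}(PY)=\tfrac12\sum_{i\in J}|\mathbf g_i|^2-\tfrac12\sum_{i\in S}|\mathbf w_i|^2=O(\tau^2). \tag{A.1}$$

### A.2 Part (a)

The blocks $Y_{JZ}$, $Y_{JS}$ and $Y_{ZS}$ are all $O(\tau^{3/2})$. Replacing them by zero gives a block-triangular matrix $Y_0$ with $\|Y_0\|_F\le\tau$.

Elsner's theorem [7] states that, for $d\times d$ matrices $Y$ and $Y_0$, every eigenvalue of $Y_0$ is within

$$(\|Y\|_2+\|Y_0\|_2)^{1-1/d}\,\|Y-Y_0\|_2^{1/d}$$

of an eigenvalue of $Y$. Thus $\rho(Y_0)\le\rho(Y)+C\tau^{1+\alpha}$. The eigenvalues of $Y_{SS}$ and $Y_{ZZ}$ are eigenvalues of $Y_0$, so $|\operatorname{tr}(PY)|\le d\,\rho(Y_0)$. With (A.1), this proves (a) for $\tau\le1$. For $\tau>1$, it follows from $s(\mathcal R)\le R_*$.

### A.3 Part (b)

By genericity, each $r\in\mathcal V$ determines a unique set $S$, and hence a matrix $P_r$ as above. Suppose $|\mathcal R-r|\le\gamma$. By (A.1), the set $S$ associated with $W$ satisfies $|\mathcal R-r_S|\le C\tau$.

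If $\tau$ is below a small constant $\tau_0$, this forces $r_S=r$, and (A.1) is the claim. If $\tau\ge\tau_0$, then

$$|\mathcal R-r-\operatorname{tr}(P_rY)|\le\gamma+\sqrt d\,\tau\le C\tau^2 .\qquad∎$$

## B Proof of Theorem 4.7

We may assume $\delta\le\frac13$. Then (A1) and (A2) hold with $K=h=2$, and $\mathcal R(0)\le C$. Suppose that on $[0,T]$

$$u\le\sqrt L/8,\qquad \sigma_{\min}(X)\ge\tfrac12,\qquad \eta\|\nabla^2\mathcal R\|_2\le\tfrac13. \tag{B.1}$$

We will deduce, with constants independent of $T$, that

$$u\le C\log L,\qquad \sigma_{\min}(X)\ge1-C\xi,\qquad \|\nabla^2\mathcal R\|_2\le CL. \tag{B.2}$$

### B.1 Length

Under (B.1), the trajectory is a short $\frac12$-gradient curve with $\|\nabla\mathcal R\|^2\ge\mathcal R/2$. By (2.3), $\mathcal R(t)\le e^{-t/4}\mathcal R(0)$, and the length travelled after time $t$ is at most $C\sqrt{\mathcal R(t)}$. Use Lemma 4.4(b) up to time $\min(T,L)$, and this tail bound afterwards. Together with (2.3), we get

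$$\Lambda\le C\log L,\qquad \int_0^T\|\dot\theta\|^2\,dt\le C,\qquad \mathcal R\le C. \tag{B.3}$$

The next two subsections use only (B.3), which holds trivially when $T=0$.

### B.2 Approximate invariants

Let $F_l=W_{l:1}(0)$ for $0\le l<L$, and let $F_L=I$. Define

$$V_l=F_l^{-1}W_lF_{l-1},\qquad Z_l=V_l(0)+F_l^\top\big(W_l-W_l(0)\big)F_{l-1}^{-\top}.$$

Then $V_{L:1}=W$, and $V_l(0)=I$ for $l<L$. Since $\|F_l^\top-F_l^{-1}\|_2\le3\delta$,

$$\|Z_l-V_l\|_F\le C\delta\ell_l. \tag{B.4}$$

The definition of $Z_l$ is chosen so that $\dot Z_l(t)=-\big(V_{L:l+1}^\top GV_{l-1:1}^\top\big)(\underline t)$. Consequently,

$$V_{l+1}(\underline t)^\top\dot Z_{l+1}=\dot Z_l\,V_l(\underline t)^\top .$$

Let $\tilde D_l=Z_{l+1}^\top Z_{l+1}-Z_lZ_l^\top$. Differentiating and subtracting the last identity and its transpose gives

$$\Big\|\frac{d}{dt}\tilde D_l\Big\|_F\le2\sum_{j=l}^{l+1}\|Z_j(t)-V_j(\underline t)\|_F\|\dot Z_j\|_F\le C\sum_{j=l}^{l+1}\big(\delta\ell_j+\eta\|\dot W_j\|_F\big)\|\dot W_j\|_F .$$

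Initially, $\tilde D_l=0$ for $l\le L-2$, and $\|I+\tilde D_{L-1}\|_F\le C\delta/L$. Integrating and using (B.3),

$$\|I+\tilde D_{L-1}\|_F+\sum_{l\le L-2}\|\tilde D_l\|_F\le C\Big(\frac{\delta(1+\Lambda^2)}L+\eta\Big)\le\frac{C\xi}L. \tag{B.5}$$

### B.3 Weight bounds

Fix a time. Put $A=(I+Z_L^\top Z_L)^{1/2}$, $\beta=\|Z_L\|_2$ and $a=\|A\|_2=\sqrt{1+\beta^2}$.

Starting from $O_{L-1}=I$, use polar decompositions to choose orthogonal matrices $O_{L-2},\dots,O_0$ such that $A_l=O_l^\top Z_lO_{l-1}$ is symmetric positive semidefinite for each $l<L$. Then

$$A^2-A_{L-1}^2=I+\tilde D_{L-1},\qquad A_{l+1}^2-A_l^2=O_l^\top\tilde D_lO_l\quad(l\le L-2).$$

By (B.5), $\|A^2-A_l^2\|_F\le C\xi/L$. Since $A+A_l\succeq I$,

$$\langle A^2-A_l^2,\,A-A_l\rangle=\operatorname{tr}\big((A+A_l)(A-A_l)^2\big)\ge\|A-A_l\|_F^2 .$$

So $\|A-A_l\|_F\le C\xi/L$. Adding (B.4), we get

$$\sum_{l<L}\|O_l^\top V_lO_{l-1}-A\|_2\le C\xi+C\delta\Lambda\le C\xi .$$

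Since $I\preceq A\preceq aI$ and $X=F_{L-1}V_{L-1:1}$, it follows that

$$\sigma_{\min}(X)\ge1-C\xi,\qquad \|W_{j:i}\|_2\le Ca^{j-i+1}\ \ (j<L),\qquad \|V_{L-1:1}O_0-A^{L-1}\|_2\le C\xi a^{L-1}.$$

Moreover, $\|Z_LA^{L-1}\|_2=\beta a^{L-1}$, and $\|V_L-Z_L\|_2\le C\xi L^{-1/2}$ by (B.4). Therefore

$$C\ge\|W\|_2\ge\big(\beta-C\xi(\beta+L^{-1/2})\big)a^{L-1}.$$

If $\beta\ge L^{-1/2}$ and $c$ is small, this gives $\beta a^{L-1}\le C$. If $\beta<L^{-1/2}$, then $a^{L-1}\le\sqrt e$. In either case,

$$a^{L-1}\le C\sqrt L,\qquad \|W_L\|_2\,a^{L-1}\le C .$$

Now consider a summand in either sum of (2.1). The product of the norms of its weight factors is at most $C$ if $l<L$, and at most $C\sqrt L$ if $l=L$. A unit direction satisfies $\sum_l\|\Delta_l\|_F\le\sqrt L$. Hence $\|\nabla^2\mathcal R\|_2\le CL$, which completes (B.2).

### B.4 Conclusion of the proof

For $L$ large and $c$ small, (B.2) implies (B.1) with strict inequalities. Since (B.2) holds at time $0$, it holds at all times by continuity. The trajectory is thus a $C\eta L$-gradient curve, and

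$$-\dot{\mathcal R}\ge(1-C\eta L)\cdot2\sigma_{\min}(X)^2\,\mathcal R\ge(2-C\xi)\,\mathcal R .\qquad∎$$

## C Proof of Theorem 5.1

Write $\nu=L\sigma^2=o(\sqrt L)$. By a Gaussian tail bound, with probability tending to one we have $\|\sigma N_l\|_2\le\frac12$ for all $l<L$. On this event every hidden layer is $2$-conditioned.

The products $W_{k:1}(0)$ form a martingale, with

$$\mathbb E\|W_{k:1}(0)-I\|_F^2=d\big((1+d\sigma^2)^k-1\big).$$

Doob's inequality gives, for $0<\delta\le1$,

$$\mathbb P\Big(\max_{l\le k}\|W_{l:1}(0)-I\|_F>\delta\Big)\le\frac{2d^2\sigma^2k}{\delta^2}. \tag{C.1}$$

Here we used $e^x-1\le2x$ for $x=d\sigma^2k\le1$. For $x>1$ the bound is trivial.

**Part (a).** Let $\epsilon_L=\sqrt\nu\log^2L\to0$ and $\delta=\sqrt{\epsilon_L}/\log^2L$. By (C.1), the assumption of Theorem 4.7 on the partial products fails with probability at most $2d^2\epsilon_L$. Since $\delta\log^2L\to0$, that theorem gives both claims.

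**Part (b).** We check $(4,h)$-admissibility for $h=\lceil128d^2\nu+\log L\rceil=o(\sqrt L)$. Condition (A1) is immediate. By (C.1), the condition on products in (A2) fails with probability at most $8d^2\nu/h^2\to0$.

For (A3), extend the hidden layers to an infinite independent sequence. Let $k=\lfloor1/(16d^2\sigma^2)\rfloor$, which is at least $1/(32d^2\sigma^2)$ for large $L$. Build intervals successively. An interval starting at $a$ ends at the first $b$ for which $\|W_{b:a}(0)-I\|_F>\frac12$ or $b-a+1=k$.

Every partial product $W_{l:a}(0)$ in an interval, with $l<L$, is then a product of two $2$-conditioned matrices. The lengths of the intervals are independent, and by (C.1) each equals $k$ with probability at least $\frac12$. By Hoeffding's inequality, with probability at least $1-e^{-h/8}$ the first $h$ intervals cover at least $hk/4\ge L$ indices. Truncating at $L-1$ gives (A3). Theorems 4.1 and 4.6 now apply.

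**Part (c).** When all $\|\sigma N_l\|_2\le\frac12$,

$$\log|\det X(0)|=\sigma\sum_l\operatorname{tr}N_l-\frac{\sigma^2}2\sum_l\operatorname{tr}(N_l^2)+O\Big(\sigma^3\sum_l\|N_l\|_2^3\Big).$$

We have $\mathbb E\operatorname{tr}(N_l^2)=d$, $\nu\to\infty$ and $\sigma\to0$. So the right side divided by $\nu$ tends to $-d/2$ in probability, and we may assume $\log|\det X(0)|\le-\nu/4$.

Take $K=2$ and $h=\nu^{3/4}$. By (C.1), conditions (A1) and (A2) hold with probability tending to one. Gradient flow and stable runs are $\frac12$-gradient curves. As long as $u(t)\le\nu$ the curve is short, so for $t\le e^{c\nu}$ Lemma 4.4(b) gives

$$u(t)\le C\big(\nu^{3/4}+\log L+c\nu\big).$$

Fix $\epsilon_0\in(0,1)$. If $c$ is small and $\nu/\log L$ is large enough, the right side is at most $\epsilon_0\nu$. By continuity, $u(t)\le\epsilon_0\nu$ for all $t\le e^{c\nu}$.

By Lemma 4.2,

$$\Big|\frac d{dt}\log|\det X|\Big|\le\sum_{l<L}\|W_l^{-1}\|_F\|\dot W_l\|_F\le C\dot\Lambda .$$

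For small $\epsilon_0$, this gives $|\det X(t)|\le e^{-\nu/8}$. Since $\|W_L\|_F\le\frac12$, we obtain $\sigma_{\min}(W(t))\le e^{-\nu/(8d)}$. For large $L$, therefore,

$$\mathcal R(t)\ge\tfrac12\big(\sigma_{\min}(\Phi)-e^{-\nu/(8d)}\big)^2\ge\tfrac14\sigma_{\min}(\Phi)^2 .\qquad∎$$

## D Proof of Proposition 3.1

We use a continuity principle. Consider flows $\dot\theta=-\Gamma_p\nabla\mathcal R_p(\theta)$ whose initial point, target and matrix $\Gamma_p\succeq0$ depend continuously on a parameter $p$. Suppose that for $p=p_0$ the solution converges to a zero $\theta^*$ of the loss, and that $-\dot{\mathcal R}_p\ge c\,\mathcal R_p$ whenever $(\theta,p)$ is near $(\theta^*,p_0)$. Then for $p$ near $p_0$ the solution converges to a zero of $\mathcal R_p$, and this limit tends to $\theta^*$ as $p\to p_0$.

Indeed, at a large fixed time, nearby solutions are close to $\theta^*$ and have small loss. From then on the loss decays exponentially and $\|\dot\theta\|=O(\sqrt{\mathcal R_p})$, so their remaining length is small.

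**A trajectory on which $\det W_1$ changes sign.** First take a network with one output, so that $W_3\in\mathbb R^{1\times2}$. Let the target be $v=(1,2)$, and let

$$W_1(0)=\begin{pmatrix}1&0\\1&1\end{pmatrix},\qquad W_2(0)=\begin{pmatrix}1&0\\0&\mu\end{pmatrix},\qquad W_3(0)=0 .$$

Train $W_1$ and $W_3$ at rate $1$, and $W_2$ at rate $\mu^2$.

For $\mu=0$, only the first row $a$ of $W_1$ and the first entry $x$ of $W_3$ move. They satisfy

$$\dot x=(v-xa)\cdot a,\qquad \dot a=x(v-xa),\qquad |a|^2=1+x^2 .$$

Since $\dot x(0)=1$, the loss immediately drops below $|v|^2/2$. So $x$ stays positive, and is bounded away from $0$ after any positive time. It is also bounded, because $|xa|\le2|v|$. From $-\dot{\mathcal R}\ge2x^2\mathcal R$, the flow converges to a point with $xa=v$. There $\det W_1=-1/x<0$.

Near this limit, $\|\nabla_1\mathcal R\|_F^2=2|W_3W_2|^2\mathcal R\ge c\,\mathcal R$. By the continuity principle, for some $\mu>0$ the flow still converges to zero loss with $\det W_1<0$.

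Fix this $\mu$. Dividing $W_2$ and the target by $\mu$ and rescaling time turns the dynamics into ordinary gradient flow. Appending a zero row to $W_3$ and to the target gives a problem with $d=2$. We keep its initialization from now on. The identity

$$W_2W_2^\top=W_2(0)W_2(0)^\top+W_3^\top W_3$$

shows that $W_2$ stays invertible, so $X=W_2W_1$ is invertible at the limit.

**Varying the target.** Since $\|\nabla_3\mathcal R\|_F^2\ge2\sigma_{\min}(X)^2\mathcal R$, the continuity principle applies at any zero of the loss where $X$ is invertible. So we can perturb the target above to an invertible generic matrix $\Phi_1$ for which the limit still has $\det W_1<0$.

Consider the targets $\lambda\Phi_1$ with $0\le\lambda\le1$. For $\lambda=0$ the flow is stationary, with zero loss, $X$ invertible and $\det W_1=1$. Suppose that it converged to a global minimizer for every $\lambda\in(0,1]$. All layers would be invertible at those limits. The limit of $\det W_1$ would then be a continuous, nowhere vanishing function of $\lambda\in[0,1]$, positive at $0$ and negative at $1$. This is impossible, so some target $\lambda\Phi_1$ has the required property. ∎
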